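\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\eps}{\epsilon^{\dagger}}
\DeclareMathOperator{\diam}{diam}

\title{From Tubes to Segments: A Short Proof that Threshold Rules
Recover a Neural Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural policy over continuous observations can be imitated by a list of
threshold rules, and the conversion theorem of \citet{garrido2026} says how
well. At resolution $B$ the best list disagrees with the network on a set of
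visitation mass at most $C\rho_{\max}P/B$, where $\rho_{\max}$ bounds the
visitation density and $P$ is the area of the decision boundary, so the return
gap is $O(1/B)$. The original proof rests on the Minkowski-content theorem for
rectifiable sets. We give a proof from the volume of a cylinder and a union
bound. Each grid cell is labelled with the teacher's action at one random
point, an error forces a random segment to meet the boundary, and a random
segment seldom meets a small ball. The argument needs no rectifiability,
treats all resolutions at once, and gives an explicit constant that is
independent of the boundary, a property the theorem asserts and the tube
argument cannot supply. The return-loss bound and its advantage-gap refinement
are included with a short standard proof. We also correct a side remark of the
original statement: for uniform laws the constant is a function of the
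dimension on the unit cube, but not on an arbitrary support.
\end{abstract}

\section{Introduction}

Replacing a trained network by a readable program is useful only if the program
still does what the network did. \citet{garrido2026} distils a frozen
reinforcement learning policy into a Prolog decision list and supports the
construction with two theorems. Theorem~1 of that paper, the return-loss bound,
says that a student who seldom disagrees with the teacher loses little return.
Theorem~2, the conversion theorem, says that such a student exists among the
threshold lists, with disagreement $O(1/B)$ when each feature is cut into $B$
quantile bins. The first is an instance of a classical estimate in imitation
learning. The second carries the claim that a network can be turned into rules,
and it is the one we take as the main theorem. We prove both, under the same
numbers.

The original proof of the conversion theorem gives up on every cell that
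touches the decision boundary. It encloses those cells in a tube, bounds the
volume of a thin tube by a theorem of geometric measure theory, and enlarges
the constant to cover the resolutions at which the tube is not yet thin. The
difficulty enters with the first step, because a tiny piece of boundary is then
charged the mass of a whole cell. We charge each cell only in proportion to the
boundary it contains, and the charges add up to $P$.

The contribution is this shorter proof, and two improvements come with it. The
first is that the hypothesis of rectifiability disappears, since the boundary
is used only through the definition of Hausdorff measure. The second is that
the constant is explicit, $C=2\cdot4^{d-1}\Lambda$, where $d$ is the dimension
and $\Lambda$ depends only on the Lipschitz constants of the marginal quantile
functions. For the return-loss bound we claim no advance on the literature. Our
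proof is shorter than that of \citet{garrido2026}, but it is a standard one,
and it is included so that the passage from resolution to return is complete.

Section~\ref{sec:related} compares the available routes and credits the ideas
we borrow. Section~\ref{sec:setting} fixes the notation,
Section~\ref{sec:theory} contains the proofs, and
Section~\ref{sec:discussion} records what they leave open.

\section{Related work}
\label{sec:related}

Bounds on the error of a grid classifier follow two routes, one that counts the
cells near the boundary and one that looks inside each cell. On the first
route, \citet{scott2006} assume a box-counting bound outright, while
\citet[Lemma~2.1]{blaschzyk2018} and \citet{garrido2026} use a bound on thin
tubes around a rectifiable boundary. Behind that bound stands the equality of
Minkowski content and Hausdorff measure for closed Lipschitz images of bounded
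sets \citep[Theorem~3.2.39]{federer1969}. It applies below a tube width that
depends on the boundary. We know of no later proof of the conversion theorem.

The second route is relative isoperimetry: a surface that divides a convex set
has area at least a constant times the volume of the smaller part, divided by
the diameter. Dimension-free constants come from reductions to one dimension
\citep{lovasz1993,acosta2004}. The closest precedent for our argument is an
observation of \citet{gromov1980}, presented for convex domains by
\citet[Lemmas~2.1 and~2.2]{dai2016}. One joins points on opposite sides of a
hypersurface, views each crossing from the farther endpoint, and compares
volume with area in polar coordinates. The same halving of a segment underlies
the segment inequality of \citet{cheeger1996}.

We take the halving idea from that line of work, and Lemma~\ref{lem:two} is, up
to its constant, a form of the known inequality. What we change is the object
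being crossed. Applying the idea to one ball and then taking a union bound
removes the polar coordinates, the area comparison, and every regularity
requirement on the separating set, and it handles a nonuniform measure and any
number of actions with no extra step. We have not seen the argument in this
form, though it is elementary enough to be folklore. Detecting a boundary by
the labels at the ends of a random segment is the principle of Buffon's needle,
used for testing surface area by \citet{kothari2014} and \citet{neeman2014}.
Predicting with the label of one nearby sample is the nearest-neighbour idea
analysed by \citet{cover1967}.

On the side of returns, the loss bound with quadratic dependence on the horizon
appears in \citet{ross2010}, and the identity behind the advantage-gap
certificate is the performance-difference lemma of \citet{kakade2002}. Deriving
such identities by subtracting two evaluation equations is customary in Markov
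decision theory; see for instance \citet{cao2004}. None of the results cited in
this section is assumed below.

\section{Problem setting}
\label{sec:setting}

One formulation covers both the finite and the continuous settings of
\citet{garrido2026}. All policies are deterministic and measurable.

\begin{assumption}[Discounted process]
\label{asm:mdp}
The environment has a measurable state space $X$, a finite action set
$\mathcal{A}$, a transition kernel $p$, a measurable reward with
$|r|\le R_{\max}$, a discount factor $\gamma\in(0,1)$, and an initial law
$\mu_0$.
\end{assumption}

\begin{definition}[Return, visitation, and disagreement]
\label{def:values}
A policy $\pi$ has value
$V^{\pi}(s)=\mathbb{E}^{\pi}[\sum_{t\ge0}\gamma^{t}r(s_t,a_t)\mid s_0=s]$,
return $J(\pi)=\int V^{\pi}\,d\mu_0$, and advantage
\[
A^{\pi}(s,a)=r(s,a)+\gamma\int V^{\pi}(s')\,p(ds'\mid s,a)-V^{\pi}(s).
\]
The \emph{teacher} $\pi_N$ is a fixed policy, in the application the argmax
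policy of the network, and its \emph{visitation measure} is
$\mu=(1-\gamma)\sum_{t\ge0}\gamma^{t}\Pr^{\pi_N}_{\mu_0}(s_t\in\cdot\,)$. A
student $\pi_S$ has \emph{disagreement set} $D=\{s:\pi_S(s)\ne\pi_N(s)\}$ and
\emph{disagreement rate} $\eps(\pi_S)=\mu(D)$.
\end{definition}

Summing a geometric series gives $|V^{\pi}|\le R_{\max}/(1-\gamma)$, and hence
$|A^{\pi}|\le2R_{\max}/(1-\gamma)$. Conditioning on the first step gives the
Bellman equation $A^{\pi}(s,\pi(s))=0$.

Area is measured by the Hausdorff measure $\Hd$, a Borel measure on
$\mathbb{R}^d$. Let $\omega$ be the volume of the unit ball of
$\mathbb{R}^{d-1}$, with $\omega=1$ and $0^0=1$ when $d=1$. Then
\begin{equation}
\label{eq:hausdorff}
\inf\sum_i\omega\Bigl(\frac{\diam U_i}{2}\Bigr)^{d-1}\le\Hd(E),
\end{equation}
where the infimum runs over the finite or countable covers of $E$ by nonempty
bounded sets $U_i$. Indeed $\Hd(E)$ is by definition the limit of the same
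infimum restricted to finer and finer covers.

\begin{assumption}[Continuous observations]
\label{asm:cont}
The space $X\subset\mathbb{R}^d$ is compact, with its Borel sets. The measure
$\mu$ has a Lebesgue density bounded by $\rho_{\max}$, and its support $K$ is
convex. The $j$-th marginal distribution function $F_j$ of $\mu$ satisfies
$|s-t|\le\lambda_j|F_j(s)-F_j(t)|$ on the $j$-th coordinate projection of $K$,
and we put $\Lambda=(\sum_j\lambda_j^2)^{1/2}$. The \emph{decision boundary}
$\Gamma=\bigcup_{a}\partial\{x:\pi_N(x)=a\}$ has $P=\Hd(\Gamma\cap K)<\infty$.
\end{assumption}

These are the hypotheses of \citet{garrido2026}, less the requirements that
$\Gamma$ be Lebesgue null and $\Gamma\cap K$ rectifiable, and with only one
half of the bi-Lipschitz condition on $F_j$. We take boundaries relative to
$X$. Taking them in $\mathbb{R}^d$ can only increase $P$, so our upper bounds
hold under that reading too.

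\begin{definition}[Threshold lists]
\label{def:lists}
For an integer $B\ge2$, let $t_{j,i}=F_j^{-1}(i/B)$ for $0<i<B$, with
$F_j^{-1}$ the generalized inverse. The class $L_B$ consists of the policies
computed by first-match lists of clauses, ending in a default action, whose
bodies are conjunctions of the tests $x_j\ge t_{j,i}$ and $x_j<t_{j,i}$. These
tests partition $\mathbb{R}^d$ into $B^d$ disjoint boxes, the \emph{cells}. We
write $\eps_B=\inf_{\pi_S\in L_B}\eps(\pi_S)$.
\end{definition}

Each test is constant on a cell and each cell is a conjunction of tests, so the
members of $L_B$ are exactly the assignments of one action to each cell. There
are finitely many, and the infimum is attained. Since $\mu$ has a density,
$F_j$ is continuous and $F_j(t_{j,i})=i/B$. Thus $F_j(x_j)$ varies by at most
$1/B$ on a cell $Q$, the coordinate $x_j$ varies by at most $\lambda_j/B$ on
$Q\cap K$, and
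\begin{equation}
\label{eq:diam}
\diam(Q\cap K)\le\Lambda/B.
\end{equation}

\section{Theory}
\label{sec:theory}

We begin with the step from disagreement to return, which takes one
subtraction. The statement contains Theorem~1 of \citet{garrido2026} and the
inequalities of the advantage-gap certificate, Proposition~3 there.

\begin{theorem}[Return loss and advantage gap]
\label{thm:return}
Under Assumption~\ref{asm:mdp}, let $\pi_S$ be any student, and write
$g(s)=A^{\pi_S}(s,\pi_N(s))$ and $\eps=\eps(\pi_S)$. Then
\begin{equation}
\label{eq:identity}
J(\pi_N)-J(\pi_S)=\frac1{1-\gamma}\int_Dg\,d\mu
\le\frac1{1-\gamma}\int_D\max(g,0)\,d\mu,
\end{equation}
and, with the supremum read as zero when $D$ is empty,
\begin{equation}
\label{eq:chain}
|J(\pi_N)-J(\pi_S)|
\le\frac1{1-\gamma}\int_D|g|\,d\mu
\le\frac{\eps\sup_D|g|}{1-\gamma}
\le\frac{2R_{\max}\,\eps}{(1-\gamma)^2}.
\end{equation}
In particular the returns are equal when $\eps=0$.
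\end{theorem}

\begin{proof}
Let $Tf(s)=\int f(s')\,p(ds'\mid s,\pi_N(s))$ and $u=V^{\pi_N}-V^{\pi_S}$.
Subtracting $0=A^{\pi_N}(s,\pi_N(s))$ from the definition of $g$ gives
$g=u-\gamma Tu$. As $u$ is bounded, $u=\sum_{t\ge0}\gamma^tT^tg$, and
integration against $\mu_0$ gives
$J(\pi_N)-J(\pi_S)=(1-\gamma)^{-1}\int g\,d\mu$. The student's Bellman equation
makes $g$ vanish off $D$, which proves \eqref{eq:identity}, and
\eqref{eq:chain} follows from $\mu(D)=\eps$ and $|g|\le2R_{\max}/(1-\gamma)$.
\end{proof}

We turn to the conversion. If a cell copies the teacher's action at a random
point $y$, it errs at $x$ exactly when the teacher treats $x$ and $y$
differently. The next lemma bounds the probability of that event, and it
contains all the geometry we need.

\begin{lemma}[Two random points in a convex set]
\label{lem:two}
Under Assumption~\ref{asm:cont}, let $W\subseteq K$ be a convex Borel set with
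$\mu(W)>0$ and $\diam W\le\delta$, and let $x,y$ be independent with law
$\mu(\,\cdot\mid W)$. Then
\[
\mu(W)\Pr\bigl[\pi_N(x)\ne\pi_N(y)\bigr]
\le2\cdot4^{d-1}\rho_{\max}\,\delta\,\Hd(\Gamma\cap W).
\]
\end{lemma}

\begin{proof}
Fix a closed ball $Z$ with centre $z$ and radius $b\ge0$. Suppose that the half
of the segment $[x,y]$ nearer to $x$ contains a point $q\in Z$. Then
$x=y+t(q-y)$ for some $t\in[1,2]$, so $x$ is within $2b$ of the point
$y+t(z-y)$ on the line through $y$ and $z$. (Almost surely $y\ne z$.) For fixed
$y$, the points of $W$ within $2b$ of that line lie in a cylinder of radius
$2b$ and length $\delta$, whose $\mu$-mass is at most
$\rho_{\max}\,\delta\,\omega(2b)^{d-1}$. The other half of the segment is
handled by exchanging $x$ and $y$, and therefore
\begin{equation}
\label{eq:ball}
\mu(W)\Pr\bigl[\,[x,y]\text{ meets }Z\,\bigr]
\le2\rho_{\max}\,\delta\,\omega(2b)^{d-1}.
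\end{equation}

If $\pi_N(x)\ne\pi_N(y)$, then $[x,y]$, being a connected subset of $W$, meets
$\Gamma\cap W$. Take any cover $(U_i)$ of $\Gamma\cap W$ as in
\eqref{eq:hausdorff}, and enclose each $U_i$ in a closed ball of radius
$\diam U_i$. By \eqref{eq:ball} and the union bound,
\[
\mu(W)\Pr\bigl[\pi_N(x)\ne\pi_N(y)\bigr]
\le2\cdot4^{d-1}\rho_{\max}\,\delta
\sum_i\omega\Bigl(\frac{\diam U_i}{2}\Bigr)^{d-1}.
\]
Taking the infimum over covers and using \eqref{eq:hausdorff} gives the claim.
\end{proof}

\begin{theorem}[Threshold conversion]
\label{thm:conversion}
Under Assumption~\ref{asm:cont}, for every $B\ge2$,
\begin{equation}
\label{eq:rate}
\eps_B\le\frac{C\rho_{\max}P}{B},\qquad C=2\cdot4^{d-1}\Lambda.
\end{equation}
In particular $\eps_B\to0$ as $B\to\infty$. When $\mu$ is uniform on $[0,1]^d$,
one may take $C=2\cdot4^{d-1}\sqrt d$.
\end{theorem}

\begin{proof}
For each cell $Q$ with $\mu(Q)>0$, draw $y_Q$ from $\mu(\,\cdot\mid Q\cap K)$
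and assign the action $\pi_N(y_Q)$ to $Q$. Label the other cells arbitrarily.
This defines a random $\pi_S\in L_B$, and the expected mass of its errors in
$Q$ is the left-hand side of Lemma~\ref{lem:two} for the convex set
$W=Q\cap K$. By \eqref{eq:diam}, and because the cells are disjoint Borel sets,
\[
\eps_B\le\mathbb{E}\,\eps(\pi_S)
\le\frac{C\rho_{\max}}{B}\sum_Q\Hd(\Gamma\cap K\cap Q)
=\frac{C\rho_{\max}P}{B}.
\]
For the uniform law on $[0,1]^d$ we may take every $\lambda_j=1$.
\end{proof}

\begin{corollary}[Recovery of the return]
\label{cor:return}
Under Assumptions~\ref{asm:mdp} and~\ref{asm:cont}, any $\pi_S\in L_B$
attaining $\eps_B$ satisfies
\[
|J(\pi_N)-J(\pi_S)|\le\frac{2R_{\max}\,\eps_B}{(1-\gamma)^2}
\le\frac{2CR_{\max}\,\rho_{\max}P}{(1-\gamma)^2B}.
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:rate} into \eqref{eq:chain}.
\end{proof}

This establishes Theorem~2 and Corollary~2 of \citet{garrido2026}, with one
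qualification. The original statement adds that $C$ depends only on $d$
whenever $\mu$ is uniform on its support. That cannot hold without a
normalization, because $\eps_B$ is unchanged by a change of units while
$\rho_{\max}P$ is an inverse length. The following example makes this precise
and also shows that the order $1/B$ is attained.

\begin{proposition}[The rate and the length scale are necessary]
\label{prop:scale}
Let $\mu$ be uniform on $X=[0,\ell]^2$ and let
$\pi_N(x)=\mathbf{1}[x_1\ge x_2]$. Then $\eps_B=1/(2B)$, and the inequality
$\eps_B\le C\rho_{\max}P/B$ with $\rho_{\max}=\ell^{-2}$ forces
$C\ge\ell/(2\sqrt2)$.
\end{proposition}

\begin{proof}
Each of the $B$ diagonal cells has mass $B^{-2}$ and is split evenly between
the two actions, and the teacher is almost everywhere constant on every other
cell. Hence $\eps_B=1/(2B)$. Since $P=\sqrt2\,\ell$, we have
$\rho_{\max}P=\sqrt2/\ell$, and the bound on $C$ follows.
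\end{proof}

The example meets all the original hypotheses, and $\mu$ is the visitation
measure of the process that starts from $\mu$ and never moves. With boundaries
taken in $\mathbb{R}^2$ one has $P=(4+\sqrt2)\ell$, and $C$ must still grow
linearly in $\ell$. The factor $\Lambda=\sqrt2\,\ell$ in
Theorem~\ref{thm:conversion} has exactly this growth.

\section{Discussion and limitations}
\label{sec:discussion}

Looking inside the cells is necessary for the constant to have the stated
dependence. Let $\mu$ be uniform on the unit square, fix $B$, and let the
teacher take one action on $B^2$ discs of circumference $B^{-2}$, one at the
centre of each grid square, and another action elsewhere. Then $P=1$, or $P=5$
if the sides of the unit square are counted, while the cells that touch the
boundary have total mass one. A proof that gives up on those cells therefore
needs $C\ge B/5$ for this teacher, and $B$ was arbitrary. In the original
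argument this dependence on the teacher enters when $C$ is enlarged to cover
the coarse resolutions. Theorem~\ref{thm:conversion} gives $C=8\sqrt2$ for all
teachers on the unit square.

The first limitation is the factor $4^{d-1}$, which is the price of the
cylinder estimate. For a fixed regular boundary and very large $B$ the tube
argument has a better dependence on the dimension, as do the deeper
isoperimetric inequalities mentioned in Section~\ref{sec:related}. The second
limitation is shared with the original theorem, which concerns the best list in
$L_B$. Our proof shows that one teacher query per cell attains the bound in
expectation, but it may spend one clause on every cell, and it says nothing
about the lists found by greedy induction. The expansion loop, the lower bound
on the number of rules, and the experiments of \citet{garrido2026} are separate
matters that we have not treated.

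\section{Conclusion}

The conversion of a neural policy into threshold rules follows from one
elementary fact: if a segment meets a ball of radius $b$, one of its endpoints
lies within $2b$ of the line joining the other endpoint to the centre. A union
bound turns this fact into an error estimate for each cell, addition over the
cells gives the rate $O(1/B)$ with an explicit constant, and the subtraction of
two Bellman equations carries the rate to the return.

\end{document}
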